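\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\sep}{\,|\,}
\newcommand{\ci}{\mathsf{c}}
\newcommand{\FVP}{\mathsf{F}}
\newcommand{\LP}{\mathsf{L}}
\newcommand{\SDP}{\mathsf{S}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{\Gamma}}

\title{Exact relaxations of polynomial size\\ in Bayesian network structure learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
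Score-based learning of Bayesian network structure amounts to maximizing a
{\em score equivalent} linear objective over the {\em family-variable polytope}.
The task is NP-hard, and even all score equivalent facets together do not suffice
to solve it. We ask which constraints are needed when the data really come from
a Bayesian network.

We introduce a hierarchy of relaxations whose constraints do not depend on the data.
We prove that a fixed level of it, a linear program of polynomial size, is {\em exact}
for every stable and strongly faithful Gaussian network of bounded degree. Given
$O(\log n)$ observations of the $n$ variables, with high probability every maximizer
of the penalized likelihood over the relaxation has the characteristic imset of the
true graph. The treewidth may be arbitrary and the coefficients need not be small.
The same conclusion holds for weakly dependent discrete networks.

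For Gaussian networks, a semidefinite version of the hierarchy is exact at a level
logarithmic in the inverse of the penalty, and this order is optimal. Consequently,
a relaxation of quasi-polynomial size is exact for stable networks with random
coefficients, with no faithfulness assumption.
\end{abstract}

\section{Introduction}\label{sec.intro}

Learning the structure of a {\em Bayesian network} (BN) is commonly posed as the
maximization of a scoring criterion over acyclic directed graphs. The problem is
NP-hard already when each node is allowed two parents \cite{Chi96}. The {\em integer
linear programming} approach \cite{JSGM10,Cus10,Cus11} writes the criterion as a linear
function of the {\em family-variable} vector of a graph and solves a sequence of
relaxations. Its attraction is that it ends with a proof of optimality. Its cost
depends on how many constraints are needed before a relaxation becomes exact.

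Cussens, Haws and Studen\'y \cite{CHS17} approached this question by exploiting the fact
that the usual objectives are {\em score equivalent} (SE), that is, constant on Markov
equivalence classes. They identified SE objectives with set functions and SE facets
with extreme supermodular functions. They had conjectured that the SE facets, with the
trivial constraints, suffice for every SE objective, and they refuted this on five
nodes. Further facets have been found since \cite{CJKB17,CHP26}, and separating the
basic {\em cluster inequalities} has been proved NP-hard \cite{CJKB17}.

The objectives of interest are special in a second way: they are computed from a sample
of a BN. This paper shows that, for large classes of networks, {\em one linear program
of polynomial size is then exact}. Its constraints are written down before the data are
seen, and it is told neither a node ordering nor a superstructure. With $O(\log n)$
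observations its optimum is the true equivalence class. The main result concerns Gaussian
networks of bounded degree in which the sums of absolute path coefficients are bounded
in operator norm, and in which dependences along paths of length at most two are not weak.

Earlier guarantees are of two other kinds. The global maximizer of the penalized Gaussian
likelihood is statistically well behaved \cite{vdGB13}, and so is the output of a
branch-and-bound search stopped at a small gap \cite{KSMWW23}; these results do not bound
the running time. The PC algorithm \cite{KB07} and greedy equivalence search
\cite{Chi02,NHM18} recover the true class under faithfulness conditions, the former in
polynomial time for bounded degree; they give no bound on the scores of other graphs.
So recovery in polynomial time is not in itself new. The new point is that the
maximization of the score is solved by a small convex program, whose dual proves
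optimality for the database at hand. We know of no earlier theorem of this kind for an SE
likelihood score and networks of unbounded treewidth.
\smallskip

The paper is organized in the following way. Notation and the statistical setting are
fixed in \S\,\ref{sec.notation}. The relaxations are defined in \S\,\ref{sec.relax}; they
arise from truncating the statement that the characteristic imset of a full graph consists
of ones. In \S\,\ref{sec.distance} we reduce exactness to a single inequality. A by-product
is that the refuted conjecture from \cite{CHS17} is true for faithful data.

The main theorem is proved in \S\,\ref{sec.gauss} and its discrete counterpart in
\S\,\ref{sec.discrete}. Both are deterministic statements about objectives close to the
population one. Their statistical consequences are drawn in \S\,\ref{sec.data}. The
examples in \S\,\ref{sec.examples} show that the cluster inequalities are not enough
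and that our bound on the semidefinite level has the right order. The appendix supplies
a construction for d-connected nodes (\S\,\ref{app.tree}) and an estimate for random
coefficients (\S\,\ref{app.random}).

\section{Notation and the statistical setting}\label{sec.notation}

Let $N$ be a set of $n\geq 2$ nodes and $k\geq 2$ a limit on the number of parents.
By a {\em graph} we mean an acyclic directed graph over $N$ obeying this limit.
For Markov properties and d-separation see \cite{Lau96}. Juxtaposition denotes union,
so $aB=\{a\}\cup B$. The index set of families, with empty parent sets included, is
$$
\Upsilon:=\{\,(a\sep B):\ a\in N,\ B\subseteq N\setminus\{a\},\ |B|\leq k\,\}.
$$
The code $\eta_H\in\{0,1\}^{\Upsilon}$ of a graph $H$ has $\eta_H(a\sep B)=1$ iff
$B=\pa_H(a)$. The {\em family-variable polytope} $\FVP$ is the convex hull of the codes.
Its points are non-negative and satisfy the {\em convexity constraints}
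$\sum_B\eta(a\sep B)=1$, $a\in N$. The {\em characteristic imset} of $\eta$ is
$$
\ci_\eta(T):=\sum_{a\in T}\ \sum_{B\supseteq T\setminus\{a\}}\eta(a\sep B)
\qquad\text{for }\emptyset\neq T\subseteq N .
$$
We write $\ci_H$ when $\eta=\eta_H$. The value $\ci_H(T)$ is $1$ if some node of $T$ has
all other nodes of $T$ among its parents, and $0$ otherwise. Two graphs are Markov
equivalent iff their characteristic imsets coincide \cite{HLS12}.
\smallskip

Put $x_T(S):=1$ if $T\subseteq S$ and $x_T(S):=0$ otherwise. Every function of a set $S$
is a unique linear combination of the $x_T$, and its {\em degree} is the largest $|T|$
that occurs. A {\em set function} is a real function $m$ on the subsets of $N$ with
$m(\emptyset)=0$. For pairwise disjoint $\{a\},B,Z$ we write
$$
m(a\sep B):=m(aB)-m(B),\qquad \Delta m(a,Z\sep B):=m(a\sep BZ)-m(a\sep B).
$$
The function $m$ is {\em supermodular} iff $\Delta m\geq 0$, and it is enough to check
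this for singletons $Z$. By \cite[\S\,6]{CHS17}, the SE objectives are those of the form
$$
\langle m,\eta\rangle:=\sum_{(a|B)\in\Upsilon}m(a\sep B)\cdot\eta(a\sep B).
$$
Put $\|m\|_\infty:=\max_{(a|B)\in\Upsilon}|m(a\sep B)|$. If $m=\sum_T z(T)\,x_T$ then,
as in \cite[\S\,9]{CHS17},
\begin{equation}
\langle m,\eta\rangle=\sum_{1\leq|T|\leq k+1}z(T)\cdot\ci_\eta(T),
\qquad\text{where }|z(T)|\leq 2^k\|m\|_\infty .
\label{eq.moebius}
\end{equation}
The bound holds because, for any $a\in T$, $z(T)$ is an alternating sum of the values
$m(a\sep B)$ with $B\subseteq T\setminus\{a\}$.
\smallskip

Throughout, $G$ is the {\em true graph}, and each of its nodes has at most $d\geq2$
neighbours. Distances are measured in the skeleton of $G$. The ball $N_j(a)$ of radius
$j$ around $a$ has at most $d^{j+1}$ nodes. A set function $p$ is {\em tight} if
$\langle p,\eta_G\rangle=p(N)$.

Let $(X_a)_{a\in N}$ have a distribution which factorizes according to $G$. We consider
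two cases, and attach to each a set function $m$ and weights $w$.
\begin{itemize}
\item {\em Gaussian case.} The distribution is centred with covariance matrix $\Sigma$.
Here $m(S):=-\log\det\Sigma_S$, while $w(T):=1$ for $|T|=2$ and $w(T):=0$ otherwise.
\item {\em Discrete case.} The variable $X_a$ has $q_a$ states, $2\leq q_a\leq\kappa$.
Here $m(S)$ is minus the entropy of $X_S$, and $w(T):=\prod_{a\in T}(q_a-1)$.
\end{itemize}
In both cases $m$ is tight, and $\Delta m$ is proportional to conditional mutual
information, so $m$ is supermodular. Given a set function $\hat m$ and a penalty
$\lambda>0$, the objective is
\begin{equation}
\calQ(\eta):=\langle\hat m,\eta\rangle-\lambda\cdot\sum_{1\leq|T|\leq k+1}w(T)\cdot\ci_\eta(T).
\label{eq.score}
\end{equation}
Suppose $\hat m$ is computed like $m$ from the empirical second moments or frequencies.
Then $\calQ(\eta_H)$ is, up to a positive factor and an additive constant, the maximized
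log-likelihood of $H$ minus a multiple of its number of parameters.

\begin{definition}[exact relaxation]
A set containing $\FVP$ is {\em exact} for $\calQ$ if $\eta_G$ maximizes $\calQ$ over it
and every maximizer $\eta$ satisfies $\ci_\eta=\ci_G$.
\end{definition}

\begin{definition}[short triplet, faithfulness]
A triplet $(a,c\sep B)$, with distinct $a,c\notin B$, is {\em short} if $a$ and $c$ are
adjacent in $G$, or if they have a common neighbour $b$ such that
\begin{itemize}
\item $b$ is a collider on the path $a,b,c$ and $b\in B$, or
\item $b$ is not a collider on this path and $b\notin B$.
\end{itemize}
For $0<\gamma\leq1$, the network is {\em $\gamma$-faithful} if
$\Delta m(a,c\sep B)\geq\gamma$ for all short triplets with $|B|\leq k$.
\end{definition}

This is a version of the restricted strong faithfulness of \cite{URBY13}. It says nothing
about distant nodes.

We accept the following {\em convention on constants}. The letter $C$ denotes a large
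positive constant which depends only on $k$, $d$ and $\kappa$, and may change from one
occurrence to the next. In the Gaussian case $\kappa$ is the parameter from
Definition~\ref{def.stable}. No constant depends on $n$, $\gamma$ or $\lambda$.

\section{Relaxations derived from the 1-imset}\label{sec.relax}

A total order consonant with a graph completes it to a full graph, whose characteristic
imset is the {\em 1-imset}: every non-empty set has exactly one last element. We describe
the completion at a family $(a\sep B)$ by the set $Z\subseteq N\setminus aB$ of
predecessors of $a$ that are not its parents. Only the moments of $Z$ of low order are kept.

\begin{definition}[relaxations of level $r$]\label{def.relax}
A {\em lift} of $\eta\in\mathbb{R}^\Upsilon$ assigns to each $(a\sep B)\in\Upsilon$ a
linear functional $E_{a|B}$ on the functions of $Z\subseteq N\setminus aB$ of degree at
most $r$, such that
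\begin{itemize}
\item[(i)] $E_{a|B}[1]=\eta(a\sep B)$,
\item[(ii)] $E_{a|B}[f]\geq0$ if $f\geq0$ depends only on $Z\cap W$ for a set $W$ with $|W|\leq r$,
\item[(iii)] $\sum_{a\in T}\sum_B E_{a|B}[x_{T\setminus aB}]=1$ for every $T\subseteq N$ with $1\leq|T|\leq r$.
\end{itemize}
The set of vectors having a lift is denoted by $\LP_r$. The set $\SDP_r$ consists of the
vectors having a lift which also satisfies
\begin{itemize}
\item[(iv)] $E_{a|B}[f^2]\geq0$ if $f$ has degree at most $r/2$.
\end{itemize}
\end{definition}

The unknowns are the numbers $E_{a|B}[x_U]$, $|U|\leq r$, and it suffices to impose (ii)
for the indicators of the events $Z\cap W=U$. Thus $\LP_r$ is described by a linear program,
and $\SDP_r$ by a semidefinite program, of size $n^{O(k+r)}$. Both sets shrink as $r$ grows.

One has $\FVP\subseteq\SDP_r\subseteq\LP_r$. Indeed, given a graph $H$ and a consonant
order, let $E_{a|B}$ be the evaluation at the set $Z$ described above if $B=\pa_H(a)$,
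and zero otherwise. Hence, for any database whatsoever, a graph whose characteristic imset
equals that of a maximizer over $\LP_r$ or $\SDP_r$ is a proved global optimum of the score.

\begin{lemma}\label{lem.identity}
For every lift of $\eta\in\LP_r$ and every tight set function $p$ of degree at most $r$,
$$
\langle p,\eta_G-\eta\rangle=\sum_{(a|B)\in\Upsilon}E_{a|B}[\,\Delta p(a,Z\sep B)\,].
$$
\end{lemma}

\begin{proof}
One has $x_T(a\sep BZ)=x_{T\setminus aB}(Z)$ for $a\in T$, and $x_T(a\sep BZ)=0$ for
$a\notin T$. So (iii) and linearity give $\sum E_{a|B}[p(a\sep BZ)]=p(N)=\langle p,\eta_G\rangle$.
By (i), $\sum E_{a|B}[p(a\sep B)]=\langle p,\eta\rangle$.
\end{proof}

\begin{remark}
Conditions (ii) and (iv) are the standard ones of Sherali and Adams \cite{SA90} and of
Lasserre \cite{Las01}, applied to each family separately. The families interact only
through (iii). For $|T|=2$ these equations express antisymmetry of ordering variables,
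as used in \cite{Cus10}. On the dual side, one approximates the value function of
dynamic programming over subsets by a function of low degree, in the spirit of \cite{dFVR03}.
\end{remark}

\section{Observations on the distance from the true graph}\label{sec.distance}

We intend to apply Lemma~\ref{lem.identity} to an approximation of $m$. An error of
$\varepsilon$ per family would only give a total error $\varepsilon n$, which is useless
for exactness. Every error has to be proportional to the distance
$$
\delta:=\sum_T|\ci_\eta(T)-\ci_G(T)| .
$$
Let $\delta_v$ be the part of this sum with $v\in T$, so that $\sum_v\delta_v\leq(k+1)\delta$.
For errors in the objective, this proportionality is what score equivalence provides.
By \eqref{eq.moebius}, every set function $p$ satisfies
\begin{equation}
|\langle p,\eta_G-\eta\rangle|\leq2^k\|p\|_\infty\cdot\delta .
\label{eq.lipschitz}
\end{equation}
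If $p(S)$ depends only on $S\cap W$, one may replace $\delta$ here by $\sum_{v\in W}\delta_v$.
\smallskip

We first express $\delta$ through two kinds of generalized cluster inequalities
\cite[\S\,8]{CHS17}.
\begin{itemize}
\item $\calT_1$ consists of the sets $T$ with $|T|\geq2$ and $\ci_G(T)=1$. For these put $p_T:=x_T$.
\item $\calT_2$ consists of the triples which induce in $G$ a path whose middle node is not a
collider. For these put $p_T(S):=-1$ if $S$ meets $T$, and $p_T(S):=0$ otherwise.
\end{itemize}
Each node lies in at most $C$ sets of $\calT:=\calT_1\cup\calT_2$. Each $p_T$ is tight, and
$\Delta p_T$ takes only the values $0$ and $1$. Moreover,
\begin{equation}
\Delta p_T(a,Z\sep B)=1\ \ \Rightarrow\ \ a\in T\text{ and }(a,c\sep B)\text{ is short for some }c\in Z\cap T.
\label{eq.short}
\end{equation}
Indeed, for $T\in\calT_2$ the premise means $a\in T$ and $B\cap T=\emptyset\neq Z\cap T$,
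and any $c\in Z\cap T$ will do. For $T\in\calT_1$ it means $a\in T$ and
$\emptyset\neq T\setminus aB\subseteq Z$. Let $b\in T$ be the child of all other nodes of $T$.
Take $c=b$ if $b\in Z$, and any $c\in Z\cap T$ if $b\in aB$.

Call $\eta$ {\em admissible} if it is non-negative, satisfies the convexity constraints,
and the {\em slack} $\langle p_T,\eta_G-\eta\rangle$ is non-negative for all $T\in\calT$.
Let $\sigma$ be the sum of these slacks, and let $\chi$ be the sum of $\ci_\eta(ac)$ over
the non-adjacent pairs of $G$. Clearly $\chi\leq\delta$. A family $(a\sep B)$ is {\em stray}
if $B$ contains a non-neighbour of $a$. The stray families have total $\eta$-weight at most $\chi$.

\begin{lemma}\label{lem.distance}
Every admissible $\eta$ satisfies $\delta\leq C_0(\sigma+\chi)$, where $C_0:=2^k(d+1)$.
\end{lemma}

\begin{proof}
The slack of $T\in\calT_1$ is $1-\ci_\eta(T)$, so the sets with $\ci_G(T)=1$ contribute
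at most $\sigma$ to $\delta$. The slack of $T=abc\in\calT_2$ with middle node $a$ is
$$
2-\ci_\eta(ab)-\ci_\eta(ac)-\ci_\eta(bc)+\ci_\eta(T)\ \geq\ \ci_\eta(T)-\ci_\eta(bc).
$$
Hence $\sum_{T\in\calT_2}\ci_\eta(T)\leq\sigma+d\chi$. This sum bounds the weight of
the families $(a\sep B)$ in which $B$ contains both ends of such a path with middle node $a$.
Together with the stray families, they have weight at most $\sigma+(d+1)\chi$, and each
contributes to at most $2^k$ entries of $\ci_\eta$.

It remains to see that any other family $(a\sep B)$ contributes only to entries with
$\ci_G(T)=1$. Let $a\in T\subseteq aB$, and let $u$ be the last node of $T$ in an order
consonant with $G$. If $u=a$ then $u$ is adjacent to all other nodes of $T$. If $u\neq a$
then $a\to u$, and the same is true, because a non-neighbour $c\in B$ of $u$ would give
$uac\in\calT_2$. So all other nodes of $T$ are parents of $u$.
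\end{proof}

This yields a sufficient condition for exactness. Put $w_*:=\max_{|T|\leq k+1}w(T)\leq C$.

\begin{lemma}\label{lem.criterion}
Let $\varepsilon:=\lambda/(2^{k+2}C_0)$ and $\|\hat m-m\|_\infty\leq\varepsilon$.
If $\eta$ is admissible and
\begin{equation}
\langle m,\eta_G-\eta\rangle\ \geq\ (w_*+1)\lambda\cdot\sigma-\varepsilon\cdot\delta,
\label{eq.goal}
\end{equation}
then $\calQ(\eta_G)-\calQ(\eta)\geq\lambda\delta/(2C_0)$.
\end{lemma}

\begin{proof}
Since $w\geq0$, and $w\geq1$ on pairs, $\sum_Tw(T)(\ci_\eta(T)-\ci_G(T))\geq\chi-w_*\sigma$.
Now \eqref{eq.goal}, and \eqref{eq.lipschitz} for $\hat m-m$, give
$\calQ(\eta_G)-\calQ(\eta)\geq\lambda(\sigma+\chi)-(2^k+1)\varepsilon\delta$.
Apply Lemma~\ref{lem.distance}.
\end{proof}

If the size of the relaxation is of no concern, \eqref{eq.goal} is easy to obtain.
In the next statement, the SE facets are those of the polytope without a parent limit,
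with the variables outside $\Upsilon$ set to zero.

\begin{corollary}\label{cor.SE}
Assume $\Delta m(a,c\sep B)\geq\gamma$ for all short triplets, whatever the size of $B$.
If $\lambda\leq\gamma/C$ and $\|\hat m-m\|_\infty\leq\lambda/C$, then the polyhedron given by
non-negativity, convexity and the SE facets is exact for $\calQ$.
\end{corollary}

\begin{proof}
By \cite[\S\,7]{CHS17}, its points satisfy $\langle p,\eta\rangle\leq p(N)$ for all
supermodular $p$. In particular they are admissible. By \eqref{eq.short}, the tight function
$m-(\gamma/C)\sum_{T\in\calT}p_T$ is supermodular. Its inequality reads
$\langle m,\eta_G-\eta\rangle\geq\gamma\sigma/C$, which implies \eqref{eq.goal}.
\end{proof}

We return to $\LP_r$. Given a lift, put $\pi(a,c\sep B):=E_{a|B}[x_c]$. By (ii) this number
lies between $0$ and $\eta(a\sep B)$. Let $V$ be its sum over the short triplets with $|B|\leq k$.

\begin{lemma}\label{lem.short}
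If $r\geq k+1$ then every $\eta\in\LP_r$ is admissible, and $\sigma\leq CV$ for any lift.
\end{lemma}

\begin{proof}
Non-negativity follows from (ii), and convexity is (iii) for $|T|=1$. Apply
Lemma~\ref{lem.identity} to $p_T$. By (ii) and \eqref{eq.short}, the slack of $T$ is
non-negative and at most the sum of $\pi(a,c\sep B)$ over the short triplets with $a,c\in T$.
Sum over $T\in\calT$.
\end{proof}

The last observation goes in the opposite direction. Ignoring a long-range dependence
forces a deviation from $\ci_G$ somewhere along every subgraph that carries it.

\begin{lemma}\label{lem.path}
Let $F$ be a set of arrows of $G$ whose ends lie in a set $W$, $|W|\leq r$. Let
$(a\sep B)\in\Upsilon$, and let $a$ and $c$ be d-connected given $B$ in the graph $(N,F)$.
Then every lift of $\eta\in\LP_r$ satisfies
$$
\pi(a,c\sep B)\leq2^k\sum_{v\in W}\delta_v .
$$
\end{lemma}

\begin{proof}
By \S\,\ref{app.tree}, there are binary variables, constant outside $W$, whose distribution
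factorizes according to $G$ and for which the conditional mutual information of $a$ and $c$
given $B$ is one bit. Let $p$ be minus their entropy function, in bits. It is tight and
supermodular, depends only on $S\cap W$, and $\|p\|_\infty\leq1$. So all terms in
Lemma~\ref{lem.identity} are non-negative. Since $\Delta p(a,Z\sep B)\geq x_c(Z)$, the term
of $(a\sep B)$ is at least $\pi(a,c\sep B)$. Now use the local form of \eqref{eq.lipschitz}.
\end{proof}

\section{Exactness for Gaussian networks}\label{sec.gauss}

A Gaussian network is given by equations $X_a=\sum_{b\in\pa_G(a)}\beta_{ab}X_b+\epsilon_a$
with independent centred noise terms of positive variances. Rescaling the variables adds
a constant to $\calQ$ and does not affect faithfulness. For the analysis we therefore
choose the units so that every noise variance is $1$. The learner need not know these units.
Below, $|\beta|$ is the matrix of absolute values of the coefficients, and $\|\cdot\|$ is
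the Euclidean or spectral norm.

\begin{definition}[stable network]\label{def.stable}
A Gaussian network is {\em $\kappa$-stable} if $\|(I-|\beta|)^{-1}\|\leq\kappa$.
\end{definition}

The entries of this inverse are sums of absolute weights of directed paths. For non-negative
coefficients the condition just says $\|\Sigma\|\leq\kappa^2$. It also holds, with $\kappa$
independent of $n$, if the coefficients and the lengths of directed paths are bounded by
arbitrary constants.

The proof has three steps. We approximate $m$ by a tight function $p$ of low degree,
bound each term in Lemma~\ref{lem.identity} from below, and show that the errors in these
bounds add up to a small multiple of $\delta$. The network is $\kappa$-stable throughout.
\medskip

The approximation is obtained by analytic continuation from the empty graph, following
Barvinok's interpolation method \cite{Bar16,PR17}. For a matrix $y$ supported on the arrows
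of $G$ put
$$
\Sigma[y]:=(I-y)^{-1}(I-y^{\top})^{-1}.
$$
Its entries are polynomials in $y$ with non-negative coefficients. Let
$\Sigma(t):=\Sigma[t\beta]$ for complex $t$, and put
$$
\tau:=1+\frac1{2\kappa},\qquad\bar A:=(I-\tau|\beta|)^{-1},\qquad\bar\Sigma:=\Sigma[\tau|\beta|]=\bar A\bar A^{\top}.
$$
Both $|\beta|$ and $(I-|\beta|)^{-1}|\beta|$ are entrywise at most $(I-|\beta|)^{-1}$, so
their norms are at most $\kappa$. A Neumann series now gives $\|\bar A\|\leq2\kappa$. Hence
$\|\Sigma(t)\|\leq\|\bar\Sigma\|\leq4\kappa^2$ for $|t|\leq\tau$.

Call an operator $A$ {\em $\alpha$-accretive} if
$\operatorname{Re}\langle h,Ah\rangle\geq\alpha\|h\|^2$ for all complex $h$.
Then $\|A^{-1}\|\leq1/\alpha$. The property passes to compressions, and also to Schur
complements, as one sees by testing $A$ on the vectors $(h,-A_{22}^{-1}A_{21}h)$.

For $t\in[0,1]$ the matrix $\Sigma(t)$ is $2\alpha$-accretive with $\alpha:=1/(2(1+\kappa)^2)$.
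By Cauchy's estimate, $\Sigma(t)$ is $C$-Lipschitz on the disc $|t|\leq1+1/(4\kappa)$.
So it is $\alpha$-accretive on the open $(1/C)$-neighbourhood $\Omega$ of $[0,1]$,
which we take inside that disc.

Let $\phi$ be the conformal map of the unit disc onto $\Omega$ with $\phi(0)=0$ and
$\phi'(0)>0$. By symmetry it is real on the real axis. Fix $\rho<1$, depending only on $\kappa$,
with $\rho\geq\phi^{-1}(1)$ and $\rho\tau\geq1+1/(4\kappa)$. For an integer $R\geq2$ and
$f$ holomorphic on $\Omega$, let $\Phi_R(f)$ be the Taylor polynomial of $f\circ\phi$ of
degree $R$, evaluated at $\phi^{-1}(1)$. It is a fixed real linear combination of the
Taylor coefficients of $f$ at $0$ of orders at most $R$. Cauchy's estimate gives
\begin{equation}
|\Phi_R(f)-f(1)|\leq C\rho^R\cdot\sup_\Omega|f| .
\label{eq.extrapolate}
\end{equation}
Let $m_t(S):=-\log\det\Sigma(t)_S$ for $t\in\Omega$, with the branch vanishing at $0$, and define
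$$
p(S):=\Phi_R\big(t\mapsto m_t(S)\big).
$$

\begin{lemma}\label{lem.approx}
The set function $p$ is tight, has degree at most $R$, and $\|p-m\|_\infty\leq C\rho^R$.
The value $p(a\sep A)$ depends only on $A\cap N_R(a)$.
\end{lemma}

\begin{proof}
For real $t$, $m_t$ belongs to a Gaussian network on $G$, so it is tight. Tightness is a
linear condition and passes to the Taylor coefficients. Further, $m_t(a\sep B)$ is minus the
logarithm of a Schur complement with real part at least $\alpha$ and modulus at most $C$.
It is thus bounded by $C$ on $\Omega$, and \eqref{eq.extrapolate} gives the estimate.

Put $Y:=\Sigma(t)-I$. For $t$ near $0$,
$$
m_t(S)=\sum_{l\geq1}\frac{(-1)^l}{l}\sum_{u_1,\ldots,u_l\in S}Y_{u_1u_2}Y_{u_2u_3}\cdots Y_{u_lu_1}.
$$
The entry $Y_{uv}$ vanishes at $t=0$ to order at least $1$, and at least the distance of
$u$ and $v$. So only sets $T$ of size and diameter at most $R$ occur in the expansion of
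$p$ in the $x_T$.
\end{proof}

For the second step, fix $(a\sep B)\in\Upsilon$ and let $c$ range over $N':=N\setminus aB$.
Write the Schur complement of $\Sigma(t)_B$ in $\Sigma(t)$ in blocks indexed by $a$ and $N'$:
\begin{equation}
\begin{pmatrix}s(t)&v(t)^{\top}\\ v(t)&\Gamma(t)\end{pmatrix},
\qquad\text{where}\quad v_c(t)=\frac{\det\Sigma(t)_{cB,aB}}{\det\Sigma(t)_B}.
\label{eq.blocks}
\end{equation}
Then
\begin{equation}
\Delta m_t(a,Z\sep B)=-\log\big(1-v_Z^{\top}\Gamma_Z^{-1}v_Z/s\big).
\label{eq.cmi}
\end{equation}
Expand $\det\Sigma[y]_{cB,aB}=\sum_\nu h_\nu y^\nu$ into monomials in the entries of $y$, and put
$$
\tilde v_c(t):=\frac{\sum_{|\nu|\leq R}h_\nu\,(t\beta)^\nu}{\det\Sigma(t)_B},
\qquad
g(a,c\sep B):=\sum_{|\nu|\leq R}|h_\nu|\,(\tau|\beta|)^\nu .
$$
The permanent $P_c(y)$ of $\Sigma[y]_{cB,aB}$ has coefficients at least $|h_\nu|$.
We write $P_c$ for its value at $y=\tau|\beta|$. Expansion along the row $c$ gives
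\begin{equation}
g(a,c\sep B)\leq P_c\leq C\sum_{b\in aB}\bar\Sigma_{cb},
\qquad\text{and so}\qquad\sum_cP_c^2\leq C .
\label{eq.permanent}
\end{equation}
On $\Omega$ we have $|t|\leq\rho\tau$ and $|\det\Sigma(t)_B|\geq\alpha^k$. Therefore
\begin{equation}
|\tilde v_c(t)|\leq C\,g(a,c\sep B)\qquad\text{and}\qquad\|\tilde v(t)-v(t)\|\leq C\rho^R .
\label{eq.truncate}
\end{equation}

\begin{lemma}\label{lem.operator}
Let $R\geq C$. Let $E$ be a linear functional on the functions of $Z\subseteq N'$ of degree
at most $2R$, with $E[f^2]\geq0$ for all $f$ of degree at most $R$. Then
$$
E[\,\Delta p(a,Z\sep B)\,]\ \geq\ \sum_{c\in N'}\Big(\frac{\tilde v_c(1)^2}{C}-C\rho^R\,g(a,c\sep B)^2\Big)\cdot E[x_c].
$$
\end{lemma}

\begin{proof}
The functional $E$ need not come from a measure, but it does come from projections which
need not commute. This truncated Gelfand--Naimark--Segal construction is familiar from
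non-commutative positivity theorems such as \cite{HM04}.

Let $\calH$ be the space of functions of degree at most $R$ with the inner product $E[ff']$,
modulo null vectors. Let $\psi\in\calH$ be the constant $1$. Let $\Pi_c$ be the orthogonal
projection onto $\{x_cf:\deg f<R\}$. If $\deg f<R$ then $(1-x_c)f$ is orthogonal to this
subspace, so $\Pi_cf=x_cf$. Consequently
\begin{equation}
\langle\psi,\Pi_{c_1}\cdots\Pi_{c_l}\psi\rangle=E[x_{c_1}\cdots x_{c_l}]\quad\text{for }l\leq R,
\qquad\|\Pi_c\psi\|^2=E[x_c].
\label{eq.moments}
\end{equation}

We now substitute these projections into \eqref{eq.cmi}. Complexify $\calH$, and let $\calK$ be the
subspace $\bigoplus_c e_c\otimes\Pi_c\calH$ of $\mathbb{C}^{N'}\otimes\calH$.
Replace $v$ by $\tilde v$ in \eqref{eq.blocks}. By \eqref{eq.truncate} and $R\geq C$, the matrix is
still $\alpha/2$-accretive on $\Omega$. Take its tensor product with the identity of $\calH$,
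and compress it to $\calH\oplus\calK$. The result is an $\alpha/2$-accretive operator of norm at most $C$,
$$
\begin{pmatrix}s&\bv^{\top}\\ \bv&\bG\end{pmatrix},
\qquad\text{where}\quad\bv h=\sum_c\tilde v_c\,e_c\otimes\Pi_ch
$$
and $\top$ denotes the transpose without conjugation. Put $\bY:=\bv^{\top}\bG^{-1}\bv$.
For $u\in[0,1]$, the operator $s-u\bY$ is a convex combination of $s$ and the Schur complement
$s-\bY$, so it is $\alpha/2$-accretive. Hence
$$
f(t):=\int_0^1\big\langle\psi,\ \bY(s-u\bY)^{-1}\psi\big\rangle\,du
$$
is holomorphic on $\Omega$. Here the inner product is linear in its second argument.
Near $t=0$ one has $f(t)=\langle\psi,-\log(1-\bY/s)\,\psi\rangle$. We verify three properties of $f$.

First, $\Phi_R(f)=E[\Delta p(a,Z\sep B)]$. Indeed, $s(0)=1$, $\tilde v(0)=0$ and $\Gamma(0)=I$.
With $J:=I-\Gamma$, the Neumann series for $\bG^{-1}$ gives, near $t=0$,
$$
\bY=\sum_{l\geq1}\ \sum_{c_1,\ldots,c_l}\tilde v_{c_1}J_{c_1c_2}\cdots J_{c_{l-1}c_l}\tilde v_{c_l}\cdot\Pi_{c_1}\cdots\Pi_{c_l}.
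$$
A word of length $l$ has a coefficient $O(t^{l+1})$. So the coefficient of $t^j$ in
$-\log(1-\bY/s)$ is a non-commutative polynomial in the $\Pi_c$ of degree at most $j$.
Replacing every $\Pi_c$ by the number $x_c(Z)$ turns $\bY$ into
$\tilde v_Z^{\top}\Gamma_Z^{-1}\tilde v_Z$. Since $\tilde v=v+O(t^{R+1})$, for $j\leq R$ it turns
that polynomial into the coefficient of $t^j$ in \eqref{eq.cmi}. The claim follows from
\eqref{eq.moments}.

Second, $|f(t)|\leq C\sum_cg(a,c\sep B)^2E[x_c]$ on $\Omega$. The identity
\begin{equation}
\bY(s-u\bY)^{-1}=\frac{\bY}{s}+\frac us\,\bY(s-u\bY)^{-1}\bY
\label{eq.resolvent}
\end{equation}
shows that this operator has the form $\bv^{\top}\mathbf{M}\bv$ with $\|\mathbf{M}\|\leq C$.
Both $\bv\psi$ and its complex conjugate have squared norm $\sum_c|\tilde v_c|^2E[x_c]$.
Now use \eqref{eq.truncate}.

Third, at $t=1$ the operators $\bG$ and $s-u\bY$ are real symmetric and positive definite,
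so the last term in \eqref{eq.resolvent} is positive semidefinite. Thus
$$
f(1)\geq\frac{\langle\psi,\bY\psi\rangle}{s}\geq\frac{\|\bv\psi\|^2}{s\,\|\bG\|}\geq\frac1C\sum_c\tilde v_c(1)^2E[x_c].
$$
The three properties and \eqref{eq.extrapolate} prove the lemma.
\end{proof}

The third step cannot be done by counting, because balls in $G$ may grow much faster than
$\rho^{-R}$. We charge each monomial to the arrows occurring in it instead.

\begin{lemma}\label{lem.errors}
If $r\geq2R$ then every lift of $\eta\in\LP_r$ satisfies
$$
\sum_{(a|B)\in\Upsilon}\ \sum_{c\notin aB}g(a,c\sep B)^2\cdot\pi(a,c\sep B)\ \leq\ C\delta,
$$
with $C$ independent of $R$.
\end{lemma}

\begin{proof}
By \eqref{eq.permanent}, a family contributes at most $C\eta(a\sep B)$. So the stray families
contribute at most $C\chi\leq C\delta$.

Let $(a\sep B)$ be any other family. Suppose $h_\nu\neq0$, and let $F$ be the set of arrows
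occurring in $y^\nu$. Then $a$ and $c$ are d-connected given $B$ in $(N,F)$. Otherwise the
global Markov property would make $\det\Sigma[y]_{cB,aB}$ vanish for all real $y$ supported
on $F$, forcing $h_\nu=0$. If $|\nu|\leq R$, Lemma~\ref{lem.path} therefore gives
$\pi(a,c\sep B)\leq2^k\sum_e\nu_e\delta_e$. Here $\delta_e:=\delta_u+\delta_{u'}$ for an arrow
$e$ from $u$ to $u'$. Multiply by $|h_\nu|y^\nu$ at $y=\tau|\beta|$ and sum over $\nu$.
As $y_e\leq C$, we get
$$
g(a,c\sep B)\cdot\pi(a,c\sep B)\leq C\sum_e\delta_e\cdot\partial_eP_c ,
$$
where $\partial_e$ is the derivative in $y_e$ at $y=\tau|\beta|$. Since
$\sum_e\delta_e\leq C\delta$ and $g(a,c\sep B)\leq P_c$, it is enough to prove, for each arrow $e$,
\begin{equation}
\sum_{(a|B)\text{ not stray}}\ \sum_cP_c\cdot\partial_eP_c\leq C .
\label{eq.arrow}
\end{equation}

The matrix $\dot\Sigma:=\partial_e\Sigma[y]$ is the sum of $\bar Ae_{u'}e_u^{\top}\bar\Sigma$
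and its transpose. It has non-negative entries, rank at most $2$ and norm at most $C$.
In each term of the permanent, the derivative falls either on the row $c$ or on a row in $B$. So
$$
\partial_eP_c\leq C\sum_{b\in aB}\dot\Sigma_{cb}
+C\Big(\sum_{b\in aB}\bar\Sigma_{cb}\Big)\Big(\sum_{b,b'\in aB}\dot\Sigma_{bb'}\Big).
$$
Together with \eqref{eq.permanent} this gives
$\sum_cP_c\,\partial_eP_c\leq C\sum_{b,b'\in aB}\Theta_{bb'}$, where $\Theta:=(\bar\Sigma+I)\dot\Sigma$.
A pair $b,b'$ lies in at most $C$ families that are not stray, and only if its distance is at
most $2$. Let $\Lambda$ be the zero-one matrix of such pairs, so $\|\Lambda\|\leq d^2+1$.
Since $\Theta$ has rank at most $2$, the sum in \eqref{eq.arrow} is at most
$C\operatorname{tr}(\Lambda\Theta)\leq2C\,\|\Lambda\|\,\|\Theta\|$, which is bounded.
\end{proof}

We can now put the three steps together.

\begin{theorem}\label{thm.gauss}
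For all $k,d,\kappa$ there is a constant $C$ with the following property. Consider a
$\kappa$-stable and $\gamma$-faithful Gaussian network on $G$, with any number of nodes.
Let $0<\lambda\leq\gamma/C$, and let $\hat m$ be any set function with
$\|\hat m-m\|_\infty\leq\lambda/C$. Then
\begin{itemize}
\item[(a)] $\LP_r$ is exact for $\calQ$ whenever $r\geq\lambda^{-C}$,
\item[(b)] $\SDP_r$ is exact for $\calQ$ whenever $r\geq C\log(1/\lambda)$.
\end{itemize}
In both cases every $\eta$ in the relaxation satisfies
\begin{equation}
\calQ(\eta_G)-\calQ(\eta)\ \geq\ \frac\lambda C\cdot\sum_T|\ci_\eta(T)-\ci_G(T)| .
\label{eq.sharp}
\end{equation}
\end{theorem}

\begin{proof}
Take $R:=\lceil C_1\log(1/\lambda)\rceil$ with a large constant $C_1$. As $\lambda\leq1/2$,
this makes $R$ larger than any prescribed constant, and $\rho^R/\lambda$ smaller than any
prescribed positive constant.

For a short triplet, \eqref{eq.cmi} and accretivity give
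$\gamma\leq\Delta m(a,c\sep B)\leq v_c(1)^2/\alpha^2$. Since $\lambda\leq\gamma\leq1$,
\eqref{eq.truncate} then yields $\tilde v_c(1)^2\geq\alpha^2\gamma/4$. We claim that, for every family,
\begin{equation}
E_{a|B}[\Delta p(a,Z\sep B)]\geq\frac\gamma C\sum_{c:\,(a,c|B)\text{ short}}\pi(a,c\sep B)
-C\rho^R\sum_cg(a,c\sep B)^2\,\pi(a,c\sep B).
\label{eq.family}
\end{equation}
In case (b) we have $r\geq2R$, and this is Lemma~\ref{lem.operator} for $E=E_{a|B}$.

In case (a) we have $r\geq d^{R+1}\geq\max(2R,|N_R(a)|)$. By (ii), the functional
$E[f]:=E_{a|B}[f(Z\cap N_R(a))]$ is non-negative on all non-negative $f$, so
Lemma~\ref{lem.operator} applies to it. By Lemma~\ref{lem.approx}, it agrees with $E_{a|B}$ on
$\Delta p(a,Z\sep B)$. Moreover $0\leq E[x_c]\leq\pi(a,c\sep B)$, with equality on the right
for short triplets. So \eqref{eq.family} holds again.

Sum \eqref{eq.family} over the families. Lemmas \ref{lem.identity}, \ref{lem.short} and
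\ref{lem.errors} give $\langle p,\eta_G-\eta\rangle\geq\gamma\sigma/C-C\rho^R\delta$.
By \eqref{eq.lipschitz} and Lemma~\ref{lem.approx}, the same holds for $m$ in place of $p$,
with another constant. None of these constants depends on $R$. So \eqref{eq.goal} holds once
$C_1$ is large and $\lambda/\gamma$ is small, and Lemma~\ref{lem.criterion} gives \eqref{eq.sharp}.
\end{proof}

By \eqref{eq.sharp}, the relaxation need not be solved exactly. Any feasible $\eta$ whose value
is within $\lambda/(3C)$ of the optimum has a characteristic imset which rounds to $\ci_G$.

\section{Exactness for weakly dependent discrete networks}\label{sec.discrete}

The same plan works for discrete variables if influences decay quickly enough to beat the
growth of balls. The errors can then be bounded by counting.

\begin{definition}[weakly dependent network]
A discrete network is {\em $(\kappa,\theta)$-weakly dependent} if all entries of its
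conditional probability tables are at least $1/\kappa$, and changing the parent configuration
multiplies an entry by at most $1+\theta$.
\end{definition}

Fix one parent configuration for each node. For $W\subseteq N$, let $P^W$ be the distribution in
which the nodes in $W$ use their tables as before, while every other node always uses the row of
its fixed configuration. Let $m^W$ be minus its entropy function. Each $m^W$ is tight and $m^N=m$.

\begin{lemma}\label{lem.decay}
There is $\theta>0$, depending only on $d$, such that for a $(\kappa,\theta)$-weakly dependent network
$$
|m^W(a\sep A)-m^{W'}(a\sep A)|\leq Cd^{-20j}
$$
whenever $A\subseteq N\setminus\{a\}$ and $W\cap N_j(a)=W'\cap N_j(a)$.
\end{lemma}

\begin{proof}
We use Dobrushin's comparison theorem \cite[Theorem 8.20]{Geo11}, in which all distances are in
total variation. Let $\mu,\mu'$ be positive distributions on a finite product space. Suppose that
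changing the coordinate $v$ changes the single-site conditional distribution of $\mu$ at $u$ by at most
$K_{uv}$, where $K$ has row sums at most $\zeta<1$. Suppose the single-site conditional
distributions of $\mu$ and $\mu'$ at $u$ differ by at most $b_u$. Then their marginals on a set
$U$ differ by at most $\sum_{u\in U}\sum_{l\geq0}(K^lb)_u$.

The single-site conditional distribution of $P^W$ at $u$ involves only the tables of $u$ and its
children, and only variables in $N_2(u)$. It is within a factor $(1+\theta)^{2(d+1)}$ of the fixed
row of $u$. So we can choose $\theta$ to make $\zeta=d^{-82}$, and this remains valid after
conditioning on any variables.

Put $i:=\lfloor j/2\rfloor$. By the theorem, the marginals of $P^W$ and $P^{W'}$ on $N_i(a)$ differ
by at most $Cd^{j/2}\zeta^{j/4}=Cd^{-20j}$. If two configurations $\xi,\xi'$ of $A$ agree on
$N_i(a)$, it also shows that the distributions of $X_a$ under $P^W(\cdot\sep\xi)$ and
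$P^{W'}(\cdot\sep\xi')$ differ by at most $C\zeta^{j/4}$. Their probabilities are at least $1/C$,
so their entropies differ by at most $C\zeta^{j/4}$. Finally, $-m^W(a\sep A)$ is the expectation of
this bounded entropy. Couple $P^W$ and $P^{W'}$ optimally on $N_i(a)$ to conclude.
\end{proof}

\begin{theorem}\label{thm.discrete}
Let $\theta$ be as in Lemma~\ref{lem.decay}. Consider a $(\kappa,\theta)$-weakly dependent and
$\gamma$-faithful network on $G$. If $0<\lambda\leq\gamma/C$, $\|\hat m-m\|_\infty\leq\lambda/C$ and
$r\geq C\lambda^{-2}$, then $\LP_r$ is exact for $\calQ$, and \eqref{eq.sharp} holds on it.
\end{theorem}

\begin{proof}
Order $N$ arbitrarily, and let $U_v$ be the set of nodes before $v$. For $R\geq2$ put
$W_v:=U_v\cap N_R(v)$. Then
$$
m=m^\emptyset+\sum_v\big(m^{vU_v}-m^{U_v}\big),\qquad\text{and we define}\quad
p:=m^\emptyset+\sum_v\big(m^{vW_v}-m^{W_v}\big).
$$
The function $p$ is tight and $m^\emptyset$ has degree $1$. The term of $v$ in $p$ depends only
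on $S\cap N_{R+1}(v)$, because in both its distributions the other variables are independent of
everything and have the same laws.

Let $v$ be at distance $j$ from $a$. By Lemma~\ref{lem.decay}, the terms of $v$ in $m(a\sep A)$ and
$p(a\sep A)$ are each at most $Cd^{-20j}$ in modulus. For $j\leq R$ they differ by at most
$Cd^{-20(R-j)}$. Since $\max(j,R-j)\geq j/2+R/4$, summation over $v$ gives
\begin{equation}
|p(a\sep A)-m(a\sep A)|\leq Cd^{-5R}\qquad\text{for all }A\subseteq N\setminus\{a\}.
\label{eq.discrete}
\end{equation}

Let $F_a$ consist of the arrows inside $N_{2R+2}(a)$. Let $Y_{a|B}$ be the set of nodes outside $aB$
that are d-connected to $a$ given $B$ in $(N,F_a)$. It contains the at most $d^2$ nodes $c$ for
which $(a,c\sep B)$ is short. The distributions in all terms of $p$ that involve $a$ factorize according to
$(N,F_a)$. So $\Delta p(a,Z\sep B)=0$ if $Z$ misses $Y_{a|B}$. Otherwise we use \eqref{eq.discrete}
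and supermodularity of $m$. In either case,
$$
\Delta p(a,Z\sep B)\ \geq\ \frac\gamma{d^2}\sum_{c:\,(a,c|B)\text{ short}}x_c(Z)
\ -\ Cd^{-5R}\cdot\mathbf{1}[Z\cap Y_{a|B}\neq\emptyset].
$$

Both sides depend only on $Z\cap N_{2R+2}(a)$. For $r\geq\max(k+1,d^{2R+3})$ we may thus apply
$E_{a|B}$ and sum over the families. The indicators of the stray families contribute at most
$\chi\leq\delta$. By Lemma~\ref{lem.path}, the indicator of any other family contributes at most
$$
\sum_{c\in Y_{a|B}}\pi(a,c\sep B)\leq2^kd^{2R+3}\sum_{v\in N_{2R+2}(a)}\delta_v .
$$
There are at most $2^d$ such families for each $a$, so all indicators together contribute at most
$Cd^{4R}\delta$. Lemmas \ref{lem.identity} and \ref{lem.short}, with \eqref{eq.lipschitz} and
\eqref{eq.discrete}, now give
$\langle m,\eta_G-\eta\rangle\geq\gamma\sigma/C-Cd^{-R}\delta$.
This implies \eqref{eq.goal} for $R=\lceil\log_d(C/\lambda)\rceil$, for which
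$d^{2R+3}\leq C\lambda^{-2}$. Apply Lemma~\ref{lem.criterion}.
\end{proof}

\section{Consequences for learning from data}\label{sec.data}

From now on $\hat m$ is computed from $M$ independent observations.

\begin{corollary}\label{cor.sample}
Let the network, the penalty and the level be as in Theorem \ref{thm.gauss} or \ref{thm.discrete}.
If $M\geq C\lambda^{-2}\log n$, then the relaxation is exact with probability at least $1-1/n$.
In particular, for fixed $k,d,\kappa,\gamma$ and $\lambda=\gamma/C$, a linear program of size
$n^{O(1)}$ is exact given $O(\log n)$ observations.
\end{corollary}

\begin{proof}
For $|S|\leq k+1$, the value $m(S)$ is a function of the entries of $\Sigma_S$, or of the cell
probabilities of $X_S$. This function is $C$-Lipschitz within distance $1/C$ of the true values.
By the inequalities of Bernstein and Hoeffding, each of these at most $Cn^{k+1}$ numbers is
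estimated to within $\lambda/C$, except with probability $2\exp(-M\lambda^2/C)$.
A union bound gives the required estimate of $\|\hat m-m\|_\infty$.
\end{proof}

A faithfulness parameter independent of $n$ is a restrictive assumption \cite{URBY13}.
The logarithmic level in Theorem~\ref{thm.gauss}(b) allows us to drop it for typical networks.

\begin{corollary}\label{cor.random}
Let $\beta_0>0$ be such that the Gaussian network on $G$ with all coefficients equal to $\beta_0$ is
$\kappa$-stable. Draw the coefficients independently and uniformly from $[-\beta_0,\beta_0]$.
There is a constant $C'$, depending only on $k,d,\kappa,\beta_0$, such that for
$$
\lambda=n^{-C'},\qquad M\geq n^{3C'},\qquad r=\lceil C'^{\,2}\log n\rceil
$$
the relaxation $\SDP_r$, of size $n^{O(\log n)}$, is exact with probability at least $1-2/n$.
\end{corollary}

\begin{proof}
The network is always $\kappa$-stable. By Lemma~\ref{lem.random} in \S\,\ref{app.random}, it is
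$n^{-O(1)}$-faithful with probability at least $1-1/n$. Apply Corollary~\ref{cor.sample}.
\end{proof}

\section{Two limiting examples}\label{sec.examples}

Both examples are Gaussian and use the population objective, $\hat m=m$. The first shows that
Theorem~\ref{thm.gauss} fails for the relaxation given by the cluster inequalities of \cite{JSGM10},
$$
\sum_{a\in T}\ \sum_{B:\,B\cap T=\emptyset}\eta(a\sep B)\geq1\qquad\text{for }T\subseteq N,\ |T|\geq2 .
$$

\begin{example}
Let $G$ be $a\to c\leftarrow b$ with both coefficients equal to $1$. Let $\eta$ give each node
the empty parent set with weight $1/2$, and both other nodes as parents with weight $1/2$.
All cluster inequalities hold. The gains from having two parents are $\log2$ for $a$ and for $b$,
and $\log3$ for $c$. Hence
$$
\calQ(\eta)-\calQ(\eta_G)=\tfrac12\log\tfrac43-\lambda,
$$
which is positive for all small $\lambda$.
\end{example}

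The second shows that the level in Theorem~\ref{thm.gauss}(b) is optimal up to a constant factor.

\begin{example}\label{exa.chain}
Let $n=r+1$, and let $G$ be the chain $1\to2\to\cdots\to n$ with all coefficients equal to $1/2$.
It is $2$-stable. Its inverse covariance matrix is tridiagonal, with off-diagonal entries $-1/2$ and
diagonal entries at most $5/4$. So the partial correlations of short triplets are at least $4/25$,
and the network is $\frac1{50}$-faithful.

Let $\xi(a\sep A)$ be the probability that $A$ is the set of predecessors of $a$ in a uniformly random
order. It is at least $\omega:=1/(n2^n)$. Subtract $\omega(-1)^{|A|}$ from each $\xi(1\sep A)$.
The result is non-negative. It still satisfies
$\sum_{a\in T}\sum_{A\supseteq T\setminus\{a\}}\xi(a\sep A)=1$ for $1\leq|T|\leq r$,
because the alternating sums vanish for $T\neq N$.

For each pair $(a\sep A)$, let $B$ consist of the nearest elements of $A$ on either side of $a$, where
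they exist. Let $E_{a|B}$ give the mass $\xi(a\sep A)$ to $Z=A\setminus B$. This is a lift of a vector
$\eta\in\SDP_r$. By the Markov property $m(a\sep A)=m(a\sep B)$, and in particular $m(1\sep A)$ depends
only on $\min A$. Hence
$$
\langle m,\eta\rangle-m(N)=-\omega\sum_A(-1)^{|A|}m(1\sep A)=\omega\cdot\Delta m(1,n\sep\emptyset)\geq\omega\,4^{-n}.
$$
The last step uses that $X_1$ and $X_n$ have covariance $2^{1-n}$ and variances $1$ and at most $4/3$.
The penalty of $\eta$ is at most $2n\lambda$. So $\SDP_r$ is not exact if $\lambda<8^{-n}/(2n^2)$.
\end{example}

\section{Conclusions}\label{sec.conclusion}

We asked which constraints are needed to maximize a score computed from a sample of a BN.
For faithful data the SE facets are enough (Corollary~\ref{cor.SE}). For stable Gaussian networks
and weakly dependent discrete networks, with bounded degree and a fixed faithfulness parameter,
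polynomially many linear constraints are enough (Theorems \ref{thm.gauss} and \ref{thm.discrete}).
They can be chosen in advance, and logarithmically many observations suffice
(Corollary~\ref{cor.sample}). For stable Gaussian networks with random coefficients, a semidefinite
program of quasi-polynomial size is enough (Corollary~\ref{cor.random}).

Score equivalence enters twice. It makes the approximating objective constant on the lifted full graphs
(Lemma~\ref{lem.identity}), and it makes every error in the objective proportional to the distance between
characteristic imsets, by \eqref{eq.lipschitz}. The results thus support the proposal in \cite{CHS17}
to combine the family-variable and characteristic-imset encodings.

The results have three limitations. The constants, and hence the exponents in the size bounds, are large,
and we make no claim about practical running times. The discrete theorem requires very weak dependence.
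Finally, the penalty per observation must be at least of order $\sqrt{\log n/M}$. When $M$ is of order
$\log n$, this is the usual high-dimensional penalty of order $\log n/M$ \cite{vdGB13}, but for larger
samples it is heavier than that of BIC. By Example~\ref{exa.chain}, no fixed level is exact for all penalties
tending to zero. We leave open whether a relaxation of quasi-polynomial size is exact for BIC itself
at polynomial sample sizes.

\appendix

\section{Binary variables for a d-connection}\label{app.tree}

The construction used in Lemma~\ref{lem.path} is due to Geiger and Pearl \cite{GP90}.
We recall it for completeness.

In $(N,F)$, take a path $P$ between $a$ and $c$ which is active given $B$ and has the fewest colliders.
For each collider $u$, take a directed path $P_u$ from $u$ to $B$ which meets $B$ only in its last node.
It is trivial if $u\in B$.

Suppose $P_u$ returns to $P$, first at a node $u'$. Replace the part of $P$ between $u$ and $u'$ by the
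corresponding part of $P_u$. The new path is active, and $u$ is no longer a collider. If $u'$ has newly
become one, the deleted part began with an arrow out of $u'$. By acyclicity it was not a directed path to
$u$, so it contained a further collider. In either case the number of colliders has dropped, which is
impossible. Similarly, if $P_u$ and $P_{u'}$ met, a detour through their first common node would trade at least
two colliders for one. So $P$ and the paths $P_u$ form a tree.

Let the sources of this tree be independent fair bits. Let every other node of the tree be the sum modulo
$2$ of its parents in the tree, and let all remaining nodes be zero. This distribution factorizes according
to $G$. If $s_0,\ldots,s_l$ are the sources in their order along $P$, then $a$ carries $s_0$ and $c$ carries
$s_l$, while $B$ reveals exactly the sums $s_{i-1}+s_i$. Given these sums, $s_0$ is a fair bit which determines
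$s_l$. So the conditional mutual information is one bit.

\section{Faithfulness of random coefficients}\label{app.random}

In this section constants may also depend on $\beta_0$.

\begin{lemma}\label{lem.random}
The network in Corollary~\ref{cor.random} is $n^{-C}$-faithful with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Fix a short triplet $(a,c\sep B)$ with $|B|\leq k$, and let $b$ be its middle node if $a,c$ are not adjacent.
Put $K:=(I-\beta)^{\top}(I-\beta)$, $U:=N\setminus acB$ and
$$
f:=K_{ac}-K_{aU}K_U^{-1}K_{Uc}.
$$
This is the $(a,c)$ entry of the inverse of $\Sigma_{acB}$. The eigenvalues of $K$ lie in $[1/C,C]$,
so $\Delta m(a,c\sep B)\geq f^2/C$.

Call the coefficients of the arrows pointing to $a$, $b$ or $c$ {\em free}, and condition on all others.
Let $K^0$ be the value of $K$ when the free coefficients vanish. Then $f=h/h_0$, where
$$
h:=\det K_{aU,cU}/\det K^0_U,\qquad h_0:=\det K_U/\det K^0_U .
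$$
Only three rows of $I-\beta$ vary. By the Cauchy--Binet formula, $h$ and $h_0$ are polynomials of degree at
most $6$ in at most $3k$ variables. As $K-K^0$ has rank at most $6$, we have $1/C\leq h_0\leq C$ on the cube
of admissible values. So the coefficients of $h_0$ are bounded, and $h_0(0)=1$.

We now differentiate $f$ at zero in the coefficients $y$, or $y,y'$, of the short path.
\begin{itemize}
\item If $a,c$ are adjacent, then $K_{ac}=K^0_{ac}-y$ and $\partial f/\partial y=-1$.
\item If $b\in B$ is a collider, then $K_{ac}=K^0_{ac}+yy'$ and $\partial^2f/\partial y\,\partial y'=1$.
\item If $b\in U$ is not a collider, then $K_{ab}=K^0_{ab}-y$ and $K_{bc}=K^0_{bc}-y'$, while $K_{bb}$ changes
only by terms $y^2,y'^2$. So $\partial^2f/\partial y\,\partial y'=-((K^0_U)^{-1})_{bb}\leq-1/C$.
\end{itemize}
In each case, some coefficient of $h$ must have modulus at least $1/C$. By the equivalence of norms in bounded
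dimension, the $L^2$ norm of $h$ on the cube is at least $1/C$.

By the Carbery--Wright inequality \cite{CW01}, a polynomial of degree at most $6$ satisfies
$|h|\leq\varepsilon\|h\|_{L^2}$ on at most a fraction $C\varepsilon^{1/6}$ of a convex body. So
$\Delta m(a,c\sep B)<\gamma$ has probability at most $C\gamma^{1/12}$. There are at most $Cn^{k+1}$ triplets,
and a union bound completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bar16} Barvinok, A.: Combinatorics and Complexity of Partition Functions. Springer (2016)

\bibitem{CW01} Carbery, A., Wright, J.: Distributional and $L^q$ norm inequalities for polynomials over convex
bodies in $\mathbb{R}^n$. Math. Res. Lett. 8, 233--248 (2001)

\bibitem{Chi96} Chickering, D.M.: Learning Bayesian networks is NP-complete. In: Learning from Data: Artificial
Intelligence and Statistics V, 121--130. Springer (1996)

\bibitem{Chi02} Chickering, D.M.: Optimal structure identification with greedy search. J. Mach. Learn. Res. 3,
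507--554 (2002)

\bibitem{CHP26} Coons, J.I., Hollering, B., Chakrabarty Paul, N.: Polyhedral geometry of degree-bounded
characteristic imset polytopes. arXiv:2611.09633 (2026)

\bibitem{Cus10} Cussens, J.: Maximum likelihood pedigree reconstruction using integer programming. In: Workshop
on Constraint Based Methods for Bioinformatics (2010)

\bibitem{Cus11} Cussens, J.: Bayesian network learning with cutting planes. In: Uncertainty in Artificial
Intelligence 27, 153--160 (2011)

\bibitem{CHS17} Cussens, J., Haws, D., Studen\'y, M.: Polyhedral aspects of score equivalence in Bayesian network
structure learning. Math. Program. 164, 285--324 (2017). Section numbers refer to arXiv:1503.00829

\bibitem{CJKB17} Cussens, J., J\"arvisalo, M., Korhonen, J.H., Bartlett, M.: Bayesian network structure learning
with integer programming: polytopes, facets and complexity. J. Artif. Intell. Res. 58, 185--229 (2017)

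\bibitem{dFVR03} de Farias, D.P., Van Roy, B.: The linear programming approach to approximate dynamic programming.
Oper. Res. 51, 850--865 (2003)

\bibitem{GP90} Geiger, D., Pearl, J.: On the logic of causal models. In: Uncertainty in Artificial Intelligence 4,
3--14. North-Holland (1990)

\bibitem{Geo11} Georgii, H.-O.: Gibbs Measures and Phase Transitions, 2nd edn. De Gruyter (2011)

\bibitem{HM04} Helton, J.W., McCullough, S.A.: A Positivstellensatz for non-commutative polynomials. Trans. Amer.
Math. Soc. 356, 3721--3737 (2004)

\bibitem{HLS12} Hemmecke, R., Lindner, S., Studen\'y, M.: Characteristic imsets for learning Bayesian network
structure. Int. J. Approx. Reason. 53, 1336--1349 (2012)

\bibitem{JSGM10} Jaakkola, T., Sontag, D., Globerson, A., Meila, M.: Learning Bayesian network structure using LP
relaxations. In: Artificial Intelligence and Statistics 13, 358--365 (2010)

\bibitem{KB07} Kalisch, M., B\"uhlmann, P.: Estimating high-dimensional directed acyclic graphs with the
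PC-algorithm. J. Mach. Learn. Res. 8, 613--636 (2007)

\bibitem{KSMWW23} K\"u\c{c}\"ukyavuz, S., Shojaie, A., Manzour, H., Wei, L., Wu, H.-H.: Consistent second-order conic
integer programming for learning Bayesian networks. J. Mach. Learn. Res. 24 (2023). arXiv:2005.14346

\bibitem{Las01} Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. 11,
796--817 (2001)

\bibitem{Lau96} Lauritzen, S.L.: Graphical Models. Clarendon Press (1996)

\bibitem{NHM18} Nandy, P., Hauser, A., Maathuis, M.H.: High-dimensional consistency in score-based and hybrid
structure learning. Ann. Statist. 46, 3151--3183 (2018)

\bibitem{PR17} Patel, V., Regts, G.: Deterministic polynomial-time approximation algorithms for partition functions
and graph polynomials. SIAM J. Comput. 46, 1893--1919 (2017)

\bibitem{SA90} Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull
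representations for zero-one programming problems. SIAM J. Discrete Math. 3, 411--430 (1990)

\bibitem{URBY13} Uhler, C., Raskutti, G., B\"uhlmann, P., Yu, B.: Geometry of the faithfulness assumption in causal
inference. Ann. Statist. 41, 436--463 (2013)

\bibitem{vdGB13} van de Geer, S., B\"uhlmann, P.: $\ell_0$-penalized maximum likelihood for sparse directed acyclic
graphs. Ann. Statist. 41, 536--567 (2013)

\end{thebibliography}

\end{document}
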